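# A Predetermined Learning Rate Schedule Makes Proportional Updates Insensitive to Hessian Outliers

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Several optimizers for deep networks discard the magnitude of the gradient. LARS [21] and PercentDelta [1] replace it by the magnitude of the weights. With one Euclidean norm for the whole weight vector, the LARS update is

$$w_{k+1}=w_k-\eta_k\|w_k\|\,u(w_k),\qquad u(w)=\frac{\nabla f(w)}{\|\nabla f(w)\|},\tag{1}$$

where $u(w)=0$ if $\nabla f(w)=0$.

Gitman, Dilipkumar and Parr [9] proved that (1) reaches accuracy $\epsilon$ in $O(\epsilon^{-1.5})$ steps on smooth strongly convex functions, assuming that the iterates stay away from the origin. They asked whether a specific learning rate schedule could improve the method. They also suggested that the Lipschitz gradient assumption could be relaxed, and that LARS might outperform gradient descent on ill-conditioned problems.

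We confirm this for ill-conditioning caused by a few outlying Hessian eigenvalues, a pattern often observed in deep learning [8]. Let $f$ be convex, let $L_i$ bound the $i$-th largest eigenvalue of $\nabla^2f$ at every point, and let $R$ bound the norms of $w_0\neq0$ and of a minimizer. We construct a random schedule, drawn before the run, with which unmodified LARS reaches accuracy $\epsilon$ with high probability in

$$\Big(1+\frac{L_{r+1}R^2}{\epsilon}\Big)\cdot\operatorname{polylog}\Big(\frac{L_1R^2}{\epsilon},\frac{R}{\|w_0\|}\Big)\tag{2}$$

steps, for every fixed $r$. Thus **the $r$ largest eigenvalues cost only logarithmic factors**.

The bound does not depend on the dimension. The outliers need not be clustered, and their eigenvectors may change from point to point. The method uses no function values, gradient magnitudes or momentum, and nothing is assumed about its iterates. The degree of the polylogarithm is exponential in $r$, so the schedule is a theoretical construction.

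We also show that using a single norm matters. If each layer is normalized separately, LARS can need $2^{\Omega(\sqrt{L_1R^2/\epsilon})}$ steps, for every choice of learning rates in $[0,1]$.

## 2 Related Work

You et al. [22] analyze LARS on non-convex problems, with $\|w_k\|$ replaced by a factor bounded above and away from zero. A constant factor gives normalized gradient descent. On smooth convex functions it needs $O(L_1R^2/\epsilon)$ steps, for the best iterate [12] and, with linear decay, for the last one [20]. Geometrically decaying steps converge linearly under an angle condition [10] like the one conjectured in [9]. All these bounds are polynomial in the smoothness constant or the condition number.

For ordinary gradient descent, the silver schedule [2] needs $O((L_1R^2/\epsilon)^{0.787})$ steps and is optimal among deterministic predetermined schedules [13]. Adaptive and random steps improve the exponent [23, 24], but those bounds remain polynomial in $L_1$.

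Conjugate gradients are insensitive to outliers on quadratics [3]. Liu et al. [15] exploit decaying spectra by extracting eigenvectors, and assume a Lipschitz Hessian in the non-quadratic case. Cyclical steps exploit clustered spectra [17, 11]. The closest work is that of Kelner et al. [14], who obtain polylogarithmic dependence on the condition number by recursively interleaving big and small steps. They require $f$ to be a sum of well-conditioned functions on fixed orthogonal subspaces.

The idea of descending to the floor of a valley and then taking a long step goes back to Gelfand and Tsetlin [7]. With adaptive Polyak steps it gives local, nearly linear convergence under fourth-order growth [5, 4]. Our schedule combines this idea with the recursion of [14] and with warm restarts [16]. To our knowledge, the random truncation of the restarts and the analysis are new.

## 3 A valley in two dimensions

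This section is informal and is not used in the proofs. Consider $f(x,y)=\sqrt{x^2+\theta^2}+\varphi(y)$, where $\theta$ and the slope of $\varphi$ are tiny. Long normalized steps bounce between the walls and barely move in $y$. Steps shorter than $\theta$ settle on the floor, where the gradient points along the valley, but they are too short to be useful.

A geometric decay passes from the first regime to the second in logarithmically many stages. One long step then makes real progress. The right moment for this step is unknown, so we choose it at random. A wrong guess is cheap, since a step of length $h$ increases the squared distance to any better point by at most $h^2$.

If the floor is itself a valley, we nest the construction. The main task is to show that $r$ levels of nesting can stall only where the Hessian has $r+1$ large eigenvalues.

The origin is a separate obstacle. In one dimension, LARS with rates below 1 cannot cross it [9]. A single large rate at a random time will remove this difficulty.

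## 4 General convex functions

Let $f:\mathbb R^d\to\mathbb R$ be convex and continuously differentiable, with minimizer $w^*$ and minimum $f^*$. A point is *$\epsilon$-optimal* if its value is at most $f^*+\epsilon$. Write $B(x,a)$ for a closed ball and $\lambda_i$ for the $i$-th largest eigenvalue.

Fix $R,\epsilon>0$ and integers $r\ge0$, $\kappa\ge1$ and $\ell\ge\max\{2^{r+10},\log_2\kappa\}$. Put $W=B(w^*,4R)$ and $\rho=2^{-\ell}R$. We assume:

* **(A1)** $\|w^*\|\le R$ and $\rho\le\|w_0\|\le R$.
* **(A2)** $\|\nabla f(x)-\nabla f(y)\|\le\epsilon/(\ell^3R)$ whenever $x,y\in W$ and $\|x-y\|\le\rho$.
* **(A3)** Either $d\le r+1$, or $f$ is $C^2$ and $\lambda_{r+1}(\nabla^2f)\le\kappa\epsilon/R^2$ on $W$.

Let $K=\{f\le f^*+\epsilon/2\}$, $U=W\setminus K$ and $s=\epsilon/(8R)$. Convexity, and (A2) applied along a segment from $w^*$, give

$$\|\nabla f\|\ge s\ \text{ on }U,\qquad \|\nabla f\|\le2^\ell s\ \text{ on }W.\tag{3}$$

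Consequently,

$$x,y\in U,\ \|x-y\|\le\rho\ \Longrightarrow\ \|u(x)-u(y)\|\le16\ell^{-3}\le\ell^{-2},\tag{4}$$

$$x\in W,\ \operatorname{dist}(x,K)\le\rho\ \Longrightarrow\ x\text{ is $\epsilon$-optimal}.\tag{5}$$

### 4.1 The learning rate schedule

Set $\Lambda_{-1}=1$ and, for $0\le j\le r$,

$$\Lambda_j=\ell^5\Lambda_{j-1}^2,\qquad m_j=\ell^4\Lambda_{j-1},\qquad G_j=16\Lambda_j^2 .$$

Write $\Lambda=\Lambda_r=\ell^{10\cdot2^r-5}$. We define random sequences of rates recursively, using fresh randomness for each draw.

* A **$j$-block of size $\eta$** consists of $m_j^2$ *cycles*. Each cycle ends with a *jump*, a step of rate $\beta=\eta/(2m_j)$. For $j=0$ the cycle contains nothing else.
* For $j\ge1$, a cycle is formed as follows. Draw a $(j-1)$-sweep $\eta_1,\eta_2,\dots$ of size $12\beta/G_{j-1}$. Choose one of its stages uniformly, and then an index $\tau$ in that stage with probability proportional to $\eta_\tau$. The cycle is $\eta_1,\dots,\eta_{\tau-1},\beta$. We say that the sweep is *cut* at $\tau$.
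* A **$j$-sweep of size $\eta$** consists of *stages* $n=0,\dots,\ell-1$. Stage $n$ consists of $G_j$ $j$-blocks of size $2^{-n}\eta$.

A **round** is an $r$-sweep of size $1/(\kappa\Lambda^4)$. The full schedule has three parts:

1. A first phase of $J$ rounds, with $J$ uniform on $\{0,\dots,\kappa\Lambda^3-1\}$.
2. One step of rate $\ell^2$, called the *kick*.
3. A second phase of $\kappa\Lambda^5$ rounds.

Its distribution depends only on $(r,\kappa,\ell)$.

For the analysis, we also follow the discarded part of every sweep to its end, at every level, and we continue the first phase to $\kappa\Lambda^3$ rounds. The *points* of a block or round are all iterates obtained inside it in this way. Its *steps* are only those in its own sequence of rates. A step of rate $\eta_t$ from $x_t$ has *length* $h_t=\eta_t\|x_t\|$. In a round that starts at norm $\omega$, a block of size $\eta$ has **scale** $q=2\eta\omega$.

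Proofs of the lemmas and theorems are in the Appendix.

**Lemma 1.**

*(a) There are at most $\kappa\ell^{130\cdot2^r}$ steps in total, including discarded ones.*

*(b) All points of a round have norm between $\omega e^{-64/(\kappa\Lambda)}$ and $\omega e^{64/(\kappa\Lambda)}$, and hence in $[\omega/2,2\omega]$.*

*(c) A $j$-block of scale $q$ has $\sum h_t^2\le q^2$ and $\sum h_t\le\Lambda_jq$. Its points lie within $\Lambda_jq$ of its start. With $\bar h=q/(2m_j)$, each cycle has $\sum h_t^2\le2\bar h^2$, and each possible jump has length in $[\bar h/4,\bar h]$. The stage-0 blocks of its sweeps have scale $12\bar h/G_{j-1}$.*

*(d) Suppose that a phase starts within $2R$ of $w^*$. Then its rounds start and end at norm at most $4R$, and its scales are at most $8R/(\kappa\Lambda^4)$. The ball of radius $R/2$ around any of its points lies in $W$.*

### 4.2 Movement implies progress

Function values are not monotone along the run, so we use a Lipschitz potential. Let $g=(f-f^*-\epsilon/2)_+$ and

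$$\psi_\sigma(x)=\inf_y\Big\{\frac{g(y)}\sigma+\|x-y\|\Big\},\qquad \Psi=\frac1\ell\sum_{i=1}^{\ell}\psi_{2^is}.$$

Each $\psi_\sigma$ is a rescaled Pasch–Hausdorff envelope [19]. The function $\Psi$ is 1-Lipschitz, and $0\le\Psi\le\operatorname{dist}(\cdot,K)$.

**Lemma 2.** *Let $x_{t+1}=x_t-h_tu(x_t)$ for $0\le t<T$, with $h_t\ge0$ and $\sum h_t^2\le q^2$.*

*(a) For every nonempty sublevel set $S$ of $f$, $\operatorname{dist}(x_T,S)\le\operatorname{dist}(x_0,S)+q$. Each $\psi_\sigma$, and hence $\Psi$, increases by at most $q$.*

*(b) Suppose that $a\ge q$, $B(x_0,a)\subset U$ and $\|x_T-x_0\|>3a$. Then $f(x_t)<\min_{B(x_0,a)}f$ for some $t$, and $\Psi(x_T)\le\Psi(x_0)+q-a/(2\ell)$.*

Call a block of scale $q$ **fast** if its endpoint is more than $12\ell q$ from its start, and **slow** otherwise. Taking $a=4\ell q$ gives:

$$\text{a fast block starting at $x$, with }B(x,4\ell q)\subset U,\text{ lowers $\Psi$ by at least }q.\tag{6}$$

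### 4.3 Slow blocks force large curvature

Many independent gradient directions in a small region force many large eigenvalues at a single point.

**Lemma 3.** *Let $H>0$, and let $X$ be a finite set of diameter at most $H$ on which $\|\nabla f\|\ge s$. Let $e_0,\dots,e_{r+1}$ be unit vectors with $|\langle e_i,e_k\rangle|\le1/(2r+4)$ for $i\ne k$. Suppose that each $e_i$ is a nonnegative combination of the vectors $u(x)$, $x\in X$, with coefficient sum at most $C$. Put $b=1/(3(r+2)C)$.*

*Then $d\ge r+2$. If $f$ is $C^2$, then $\lambda_{r+1}(\nabla^2f)\ge sb^2/(4H)$ at some point within $2H/b$ of $X$.*

We will extract such vectors from a slow block, one per level. In cycle $i$ of a $j$-block, let $x_{i,t}$ be the point from which step $t$ of the complete sweep is taken. Let $p_{i,t}$ be the probability, given that sweep, of cutting at $t$. For $j=0$ there is one such point, the start of the cycle, with probability 1. The jump subtracts a vector $Z_i$ whose conditional mean is

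$$\bar Z_i=\sum_tp_{i,t}\,\beta\|x_{i,t}\|\,u(x_{i,t}).$$

Call the block **typical** if $\|\sum_i(Z_i-\bar Z_i)\|\le\ell q$ and at most a quarter of its sweeps are cut in stage 0. Every 0-block is typical.

**Lemma 4.** *With probability at least $1-e^{-\ell}$, all blocks, including discarded ones, are typical.*

Call a unit vector $v$ **admissible** for a $j$-block if $\langle u(z),v\rangle\ge-1/\Lambda_j$ at all points $z$ of the block. The next two lemmas concern a phase that starts within $2R$ of $w^*$ and whose blocks are all typical.

**Lemma 5.** *Let $\mathcal B$ be a slow $j$-block of scale $q$ starting at $x$, with $B(x,2\Lambda_jq)\subset U$. Let $V$ be a set of at most $r+1$ vectors admissible for $\mathcal B$. Then there is a unit vector $e$ such that:*

*(i) $|\langle e,v\rangle|\le8/\ell$ for all $v\in V$.*

*(ii) $e$ is a nonnegative combination of values of $u$ at points of $\mathcal B$, with coefficient sum at most $8\ell\Lambda_{j-1}$.*

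*(iii) If $j\ge1$, one of the complete sweeps of $\mathcal B$ contains a slow $(j-1)$-block for which all of $V\cup\{e\}$ is admissible.*

Call an $r$-block of scale $q$ **far** if it starts at distance more than $\Lambda^2q$ from $K$. Applying Lemma 5 at every level, and then Lemma 3, gives the key fact.

**Lemma 6.** *Every far $r$-block of scale $q$ is fast, and lowers $\Psi$ by at least $q$.*

### 4.4 Rate of convergence

**Theorem 1.** *Assume (A1)–(A3), and run LARS (1) with the schedule of Section 4.1. The run has at most $\kappa\,\ell^{130\cdot2^r}$ steps. With probability at least $1-\ell^{-3}$, either the iterate just before the kick or the final iterate is $\epsilon$-optimal.*

**Corollary 1.1.** *Let $f$ be convex, $w_0\ne0$ and $R\ge\max\{\|w_0\|,\|w^*\|\}$.*

*(a) Suppose that $f$ is $C^2$, with $\lambda_1(\nabla^2f)\le L_1$ and $\lambda_{r+1}(\nabla^2f)\le L_{r+1}\le L_1$ on $W$. Then the guarantee of Theorem 1 holds with at most*

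$$\Big(1+\frac{L_{r+1}R^2}\epsilon\Big)\ell^{130\cdot2^r}\ \text{ steps},\qquad \ell=O\Big(2^r+\log\Big(2+\frac{L_1R^2}\epsilon\Big)+\log\frac R{\|w_0\|}\Big).$$

*(b) Suppose only that $\nabla f$ is Hölder continuous on $W$, with constant $L$ and exponent $\nu>0$. For fixed $d$ and $\nu$, the guarantee holds with a number of steps polylogarithmic in $LR^{1+\nu}/\epsilon$ and $R/\|w_0\|$.*

*Proof.* Assumption (A2) holds once $2^{\nu\ell}/\ell^3\ge LR^{1+\nu}/\epsilon$. For (a), take $\nu=1$, $L=L_1$ and $\kappa=1+\lfloor L_{r+1}R^2/\epsilon\rfloor$. For (b), take $r=d-1$ and $\kappa=1$. ∎

Normalized gradient descent has no difficulty at the origin, and its last iterate suffices.

**Theorem 2.** *Assume (A2), (A3) and $\|w_0-w^*\|\le R$. Run $w_{k+1}=w_k-\eta_kR\,u(w_k)$ for $\kappa\Lambda^2$ rounds. With probability at least $1-e^{-\ell}$, the final iterate is $\epsilon$-optimal.*

If $f$ is $\mu$-strongly convex, taking $\epsilon=\mu R^2/8$ reduces the distance bound from $R$ to $R/2$. Repeating this gives linear convergence, with $(L_{r+1}/\mu)\operatorname{polylog}(L_1/\mu)$ steps and failure probability at most $e^{-\ell}$ per halving.

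## 5 Layer-wise updates

Now split $w$ into layers $w^{(1)},\dots,w^{(N)}$. Layer-wise LARS with momentum $\zeta\in[0,1)$, in the form of [22] without clipping, is

$$M_k=\zeta M_{k-1}+(1-\zeta)\nabla f(w_k),\qquad w^{(j)}_{k+1}=w^{(j)}_k-\eta_k\|w_k^{(j)}\|\frac{M_k^{(j)}}{\|M_k^{(j)}\|}.\tag{7}$$

Here $M_{-1}=0$, and a layer with $M_k^{(j)}=0$ does not move.

**Theorem 3.** *For every $N\ge2$ and any layer dimensions, there is a $1/(32N^2)$-strongly convex function with 5-Lipschitz gradient and $\|w^*\|^2\le16N^3$ that has the following property. For every initialization with all $\|w_0^{(j)}\|\le1/2$, every $\zeta\in[0,1)$, and all rates $\eta_k\in[0,1]$, even adaptive ones, the iterates (7) satisfy*

$$f(w_k)-f^*\ge N/4\qquad\text{for all }k\le2^{N-1}.$$

On this function $L_1R^2/\epsilon=O(N^2)$ for $\epsilon=N/8$, so ordinary gradient descent needs only $O(N^2)$ steps. Under (7), a layer that is not yet needed keeps shrinking, and then needs as long again to grow back. The delays therefore double from layer to layer, much like the escape times from successive saddles in [6].

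## 6 Discussion

Theorem 1 covers functions with no fixed stiff subspace. For example, take $f=\theta\log\sum_{i=0}^re^{f_i/\theta}$, where the $f_i$ are convex and $C^2$ with $L$-Lipschitz gradients. Its Hessian is an average of the $\nabla^2f_i$ plus a matrix of rank at most $r$. That matrix can have norm of order $1/\theta$, and its range changes with $w$. Nevertheless $L_{r+1}\le L$, so the temperature $\theta$ enters (2) only through logarithms.

No deterministic choice of step sizes and momentum coefficients, fixed in advance and applied to raw gradients, can achieve (2). This follows from a classical argument. On $f=\lambda(w-w^*)^2/2$, such a method gives $w_k-w^*=P(\lambda)(w_0-w^*)$, where $\deg P\le k$ and $P(0)=1$. Bernstein's inequality for $tP(L_1t^2)$ at $t=0$ yields $\max_{0\le\lambda\le L_1}\lambda P(\lambda)^2\ge L_1/(2k+1)^2$. So $\Omega(\sqrt{L_1R^2/\epsilon})$ steps are needed even in one dimension.

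Our upper bounds assume exact gradients and knowledge of suitable $(r,\kappa,\ell)$. The exponent $130\cdot2^r$ is not optimized and is far too large for practical use, so we report no experiments.

## 7 Conclusion

A schedule drawn in advance lets LARS minimize convex functions at a rate governed by the $(r+1)$-th Hessian eigenvalue, in any dimension and from any nonzero starting point. With layer-wise normalization and rates at most 1, the worst case is exponential. It remains open whether the schedule can be made deterministic, and whether the degree of the polylogarithm can be made polynomial in $r$.

## Appendix

We repeatedly use the following consequence of convexity. If $f(z)\le f(x)$ and $h\ge0$, then

$$\langle u(x),x-z\rangle\ge0,\qquad \|x-hu(x)-z\|^2\le\|x-z\|^2+h^2.\tag{8}$$

### Proof of Lemma 1

(a) Let $T_j$ count all steps drawn for a $j$-sweep, with $T_{-1}=0$. Since $m_j^2=\ell^3\Lambda_j$,

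$$T_j+1=\ell G_jm_j^2(T_{j-1}+1)+1\le\Lambda_j^4(T_{j-1}+1).$$

By induction, $T_j+1\le\Lambda_j^8$. The total is therefore at most $2\kappa\Lambda^{13}\le\kappa\ell^{130\cdot2^r}$.

(b), (c) We show by induction that a $j$-block of size $\eta$ has $\sum\eta_t^2\le\eta^2$ and $\sum\eta_t\le\Lambda_j\eta$. For a $j$-sweep of size $\eta$, these imply the bounds $2G_j\eta^2$ and $2G_j\Lambda_j\eta$.

The complete sweep of a cycle, if there is one, together with the jump has

$$\sum\eta_t^2\le(1+288/G_{j-1})\beta^2\le2\beta^2,\qquad\sum\eta_t\le25\Lambda_{j-1}\beta .$$

The final bounds also hold for $j=0$. Summing over $m_j^2$ cycles gives $\eta^2/2$ and $12.5\,m_j\Lambda_{j-1}\eta\le\Lambda_j\eta$, as required.

The same induction shows that every point of the block is reached from its start by LARS steps of total rate at most $\Lambda_j\eta$. For a round, this total is at most $2G_r\Lambda/(\kappa\Lambda^4)=32/(\kappa\Lambda)$.

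A step of rate $\eta_t\le1/2$ changes the logarithm of the norm by at most $2\eta_t$. This proves (b). Part (c) follows because $\eta_t\omega/2\le h_t\le2\eta_t\omega$.

(d) Over a phase, $\sum\eta_t^2\le\kappa\Lambda^5\cdot2G_r/(\kappa\Lambda^4)^2\le1/16$. While the iterates are within $3R$ of $w^*$, their norms are at most $4R$. By (8), the next iterate then has squared distance at most $4R^2+(4R)^2/16<9R^2$ from $w^*$.

So every round starts and ends within $3R$ of $w^*$, which gives the bounds on norms and scales. Finally, the points of a round lie within $64\omega/\Lambda\le R/2$ of its start. ∎

### Proof of Lemma 2

(a) Each step increases $\operatorname{dist}(\cdot,S)^2$ by at most $h_t^2$. This is clear if $x_t\in S$, and otherwise it follows from (8).

Given any $y$, let $y'$ be the projection of $x_T$ onto $\{f\le f(y)\}$. Then $g(y')\le g(y)$ and $\|x_T-y'\|\le\|x_0-y\|+q$. Taking the infimum over $y$ gives the claim for $\psi_\sigma$.

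(b) Let $z$ minimize $f$ on $B(x_0,a)$. If $f(x_t)\ge f(z)$ for all $t$, then (8) gives $\|x_T-z\|\le\sqrt2\,a$, contradicting $\|x_T-x_0\|>3a$. So $f(x_t)<f(z)$ for some $t$. Applying (a) from time $t$ gives

$$\psi_\sigma(x_T)\le g(z)/\sigma+q\quad\text{for every }\sigma .$$

Put $\gamma=\|\nabla f(z)\|$, which lies in $[s,2^\ell s]$ by (3). Optimality of $z$ gives $\|x_0-z\|=a$ and $\nabla f(z)=\gamma(x_0-z)/a$. Since $z\notin K$, convexity gives

$$g(y)\ge g(z)+\gamma\,(a-\|y-x_0\|)\quad\text{for all }y.$$

Choose $1\le i\le\ell$ with $\sigma=2^is\in[\gamma,2\gamma]$. Then $\psi_\sigma(x_0)\ge g(z)/\sigma+a/2$. This envelope therefore increases by at most $q-a/2$, and the others by at most $q$. Averaging finishes the proof. ∎

### Proof of Lemma 3

By Gershgorin's theorem, the Gram matrix of the $e_i$ has all eigenvalues at least $1/2$. Hence $d\ge r+2$, and

$$E=\Big\{y\in\operatorname{span}(e_0,\dots,e_{r+1}):\ \sum_i\langle e_i,y\rangle=0\Big\}$$

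has dimension $r+1$.

For $y\in E$ we have $\sum_i|\langle e_i,y\rangle|\ge\|y\|/\sqrt2$, and the positive terms make up half of this sum. So $\langle e_i,y\rangle\ge\|y\|/(3(r+2))$ for some $i$. It follows that $\langle u(x),y\rangle\ge b\|y\|$ for some $x\in X$.

Let $x_0$ minimize $f$ over $X$. For $y\in E$ with $\|y\|=2H/b$, and $x$ chosen as above,

$$f(x_0+y)\ge f(x)+\|\nabla f(x)\|\,\langle u(x),y+x_0-x\rangle\ge f(x_0)+sH .$$

Put $c=sb^2/(4H)$ and consider $f(x_0+y)-\frac c2\|y\|^2$ on the disc $\{y\in E:\|y\|\le2H/b\}$. Its boundary values exceed its value at the center by at least $sH/2$. It therefore has an interior minimum. There the Hessian of $f$ restricted to $E$ is at least $cI$, and the Courant–Fischer theorem gives $\lambda_{r+1}\ge c$. ∎

### Proof of Lemma 4

We use the following inequality [18, Theorem 3.5]. Martingale differences $\xi_1,\dots,\xi_n$ in a Hilbert space with $\|\xi_i\|\le c$ satisfy

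$$\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge tc\sqrt n\Big)\le2e^{-t^2/2}.$$

Fix a block and condition on its start and on $\omega$. Both are independent of the draws made inside the block, even if it is later discarded. Reveal its cycles in order, with each complete sweep revealed before its cut.

The vectors $Z_i-\bar Z_i$ are then martingale differences of norm at most $2\bar h=q/m_j$. So the first condition for typicality fails with probability at most $2e^{-\ell^2/2}$. The number of cuts in stage 0 is binomial with parameters $m_j^2$ and $1/\ell$. By Hoeffding's inequality, the second condition fails with probability at most $e^{-m_j^2/10}\le e^{-\ell^2/2}$.

There are no more blocks than steps. By Lemma 1(a) and the lower bounds on $\ell$, the total failure probability is at most $3\cdot2^\ell\,\ell^{0.13\ell}e^{-\ell^2/2}\le e^{-\ell}$. ∎

### Proof of Lemma 5

Write $m=m_j$ and $\bar h=q/(2m)$, and put $G=G_{j-1}$ if $j\ge1$. Every ball used below has radius at most $q$ and is centered at a point of $\mathcal B$, so it lies in $U$.

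*Step 1: if $j\ge1$, more than half of the complete sweeps contain a slow $(j-1)$-block.*

Suppose not. By typicality, at least a quarter of the cycles then run stage 0 in full, with all its blocks fast. By (6), each such stage lowers $\Psi$ by at least $G\cdot12\bar h/G=12\bar h$. By Lemmas 1(c) and 2(a), the rest of such a cycle raises $\Psi$ by at most $2\bar h$, and so does any other cycle.

Thus $\mathcal B$ lowers $\Psi$ by at least $3m^2\bar h-2m^2\bar h=mq/2>12\ell q$. Since $\Psi$ is 1-Lipschitz, this contradicts slowness.

*Step 2: in some cycle, the sampled directions are nearly orthogonal to $V$.*

Fix $v\in V$ and let $x^+$ be the endpoint of $\mathcal B$. The steps other than the jumps of $\mathcal B$ have total length at most $\Lambda_jq$. By admissibility, they contribute at least $-q$ to $\langle x-x^+,v\rangle$. Slowness and typicality therefore give

$$\sum_i\langle\bar Z_i,v\rangle\le12\ell q+q+\ell q .$$

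Admissibility also gives $|\langle u,v\rangle|\le\langle u,v\rangle+2/\Lambda_j$ at every point of $\mathcal B$. Since $\beta\|x_{i,t}\|\in[\bar h/4,\bar h]$,

$$\frac{\bar h}4\sum_{i,t}p_{i,t}|\langle u(x_{i,t}),v\rangle|\le13\ell q+q+\frac{2m^2\bar h}{\Lambda_j}\le14\ell q .$$

So the average over the $m^2$ cycles of $\sum_tp_{i,t}|\langle u(x_{i,t}),v\rangle|$ is at most $112\ell/m$. Summing over $V$, we find that any set of at least half the cycles contains a cycle $i$ with

$$\sum_{v\in V}\sum_tp_{i,t}|\langle u(x_{i,t}),v\rangle|\le\frac{224(r+1)\ell}m\le\frac{\ell^2}m.\tag{9}$$

For $j=0$, take $e$ to be the value of $u$ at the start of this cycle, and the proof is complete. For $j\ge1$, use Step 1 to choose $i$ satisfying (9) whose complete sweep contains a slow block.

*Step 3: construction of $e$.*

We first check that all blocks in the last stage of this sweep are fast. Their scale $q''$ satisfies $\Lambda_{j-1}q''\le2^{-\ell}q\le\rho$. By (4), every direction in such a block has inner product at least $1/2$ with the first one. Its jumps alone have total length at least $m_{j-1}q''/8$. Its displacement is therefore at least $m_{j-1}q''/16>12\ell q''$.

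Let $\mathcal B'$ be the last slow block of the sweep, with scale $q'$ and endpoint $x'$. It is followed by $G$ fast blocks, each of scale $q'$ or $q'/2$. By (6), these blocks lower $\Psi$ by at least $Gq'/2$, so their total displacement is at least $Gq'/2$.

Put $a=Gq'/8=2\Lambda_{j-1}^2q'$. The displacement exceeds $3a$, and the steps of these blocks satisfy $\sum h_t^2\le Gq'^2\le a^2$. By Lemma 2(b), one of their iterates $y$ has $f(y)<\min_{B(x',a)}f$. In particular, $\|x'-y\|>a$. Define

$$e=\frac{x'-y}{\|x'-y\|}.$$

*Step 4: verification.*

Every point $z$ of $\mathcal B'$ has $\|z-x'\|\le2\Lambda_{j-1}q'\le a$. Hence $f(y)<f(z)$, and (8) gives

$$\langle u(z),e\rangle\ge-2\Lambda_{j-1}q'/a=-1/\Lambda_{j-1}.$$

So $e$ is admissible for $\mathcal B'$. The vectors of $V$ remain admissible, because $\Lambda_{j-1}\le\Lambda_j$ and every point of $\mathcal B'$ is a point of $\mathcal B$. This proves (iii).

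Summing the steps from $x'$ to $y$ gives $e=\sum_tc_t\,u(x_{i,t})$, with $0\le c_t\le2\omega\eta_t/a$. Each of these steps lies in a stage of total rate at most $G\Lambda_{j-1}q'/(2\omega)$. Therefore

$$p_{i,t}\ge\frac{2\omega\eta_t}{\ell G\Lambda_{j-1}q'},\qquad\text{and so}\qquad c_t\le8\ell\Lambda_{j-1}\,p_{i,t}.$$

This proves (ii). Together with (9), it gives $|\langle e,v\rangle|\le8\ell^3\Lambda_{j-1}/m=8/\ell$, which is (i). ∎

### Proof of Lemma 6

Let the block start at $x$. Since it is far, Lemma 1(d) gives $B(x,\Lambda^2q)\subset U$. By (6), it suffices to show that the block is fast. Suppose that it is slow.

Let $z$ minimize $f$ on this ball, and put $e_0=u(z)=(x-z)/(\Lambda^2q)$. Every point $y$ of the block has $f(y)\ge f(z)$ and $\|y-x\|\le\Lambda q$. By (8), $\langle u(y),e_0\rangle\ge-1/\Lambda$, so $e_0$ is admissible.

Apply Lemma 5 for $j=r,r-1,\dots,0$. Each time, pass to the slow sub-block that it provides and add the new vector to $V$. The ball condition is inherited, since a sub-block of scale $q'$ in a $j$-block of scale $\tilde q$ has $2\Lambda_{j-1}q'\le\tilde q$.

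We obtain $e_0,\dots,e_{r+1}$ whose pairwise inner products have absolute value at most $8/\ell\le1/(2r+4)$. They satisfy the hypotheses of Lemma 3 with $X\subset B(x,\Lambda^2q)$, $H=2\Lambda^2q$ and $C=8\ell\Lambda_{r-1}$. Here $1/b\le\ell^2\Lambda_{r-1}\le\Lambda$ and $b^2\ge\ell/\Lambda$.

Thus $d\ge r+2$, and $f$ is $C^2$ by (A3). Since $q\le8R/(\kappa\Lambda^4)$, there is a point within $\Lambda^2q+4\Lambda^3q\le R/2$ of $x$ at which

$$\lambda_{r+1}(\nabla^2f)\ge\frac{s\ell}{8\Lambda^3q}\ge\frac{\ell\Lambda}{512}\cdot\frac{\kappa\epsilon}{R^2}>\frac{\kappa\epsilon}{R^2}.$$

This point lies in $W$, contradicting (A3). ∎

### Proof of Theorem 1

The step count is Lemma 1(a). Call a round *successful* if one of its $r$-blocks is not far. We first prove two claims about a phase that starts within $2R$ of $w^*$ and whose blocks are all typical.

**Claim A.** *A successful round ends at an $\epsilon$-optimal point, and the next round of the phase is also successful.*

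Suppose that a stage of scale $q$ contains a block that is not far. By Lemma 2(a), the stage ends within $\Lambda^2q+\sqrt{G_r}\,q\le2\Lambda^2q$ of $K$. So $\Psi\le2\Lambda^2q$ there. If all blocks of the next stage were far, Lemma 6 would lower $\Psi$ by at least $G_rq/2=8\Lambda^2q$, which is impossible.

By induction, the last stage contains a block that is not far. If $q_0$ is the scale of stage 0, the round ends within $4\cdot2^{-\ell}\Lambda^2q_0\le\rho$ of $K$. Its endpoint is $\epsilon$-optimal by (5). The next round starts with scale at least $q_0/2$, so its first block is not far.

**Claim B.** *Consider consecutive unsuccessful rounds. Among their starting points and the final endpoint, at most $\kappa\Lambda^2$ have norm in any given interval $[a,2a]$ with $a>0$.*

By Lemma 6, an unsuccessful round starting at norm $\omega$ lowers $\Psi$ by at least

$$G_rq_0=\frac{32\,\omega}{\kappa\Lambda^2}.\tag{10}$$

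On $B(0,2a)$, the function $\Psi$ varies by at most $4a$. So the number of such points is at most $1+\kappa\Lambda^2/8\le\kappa\Lambda^2$.

*First phase.* Let $y_n$ be the iterate after $n$ rounds of the first phase, continued without a kick. Call an index $n<\kappa\Lambda^3$ *bad* if the first $n$ rounds are unsuccessful and $\|y_n\|>4^{-\ell}R$.

The interval $[4^{-\ell}R,4R]$ is covered by $2\ell+2\le3\ell$ intervals of the form $[a,2a]$. If the blocks of this phase are typical, Claim B allows at most $3\ell\kappa\Lambda^2$ bad indices. The index $J$ is independent of these rounds. By Lemma 4, with probability at least

$$1-3\ell/\Lambda-e^{-\ell}\ge1-\ell^{-3},$$

all blocks are typical and $J$ is not bad. We work on this event.

If $y_J$ is $\epsilon$-optimal, we are done. Otherwise the first $J$ rounds were unsuccessful, by Claim A. Together with Lemma 1(b) and (A1), this shows that $\delta=\|y_J\|$ satisfies

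$$2^{-\ell}e^{-64\Lambda^2}R\le\delta\le4^{-\ell}R.\tag{11}$$

Moreover, $B(y_J,\rho)\subset U$ by (5).

*The kick.* The kick has length $h=\ell^2\delta\le\rho$ and leads to $w^+=y_J-hu(y_J)$. Compare it with $\ell^4$ normalized steps of length $h/\ell^4$ from $y_J$, ending at a point $x$. Their squared lengths sum to $\delta^2$.

By (4), $\|x-w^+\|\le h\ell^{-2}=\delta$, and so $\|x-y_J\|>3h/4$. Lemma 2(b) with $q=\delta$ and $a=h/4$ gives $\Psi(x)\le\Psi(y_J)+\delta-\ell\delta/8$. Since $\Psi$ is 1-Lipschitz,

$$\Psi(w^+)\le\Psi(0)+3\delta-\ell\delta/8\le\Psi(0)-\delta .$$

*Second phase.* Since $\|w^+\|\le R$, this phase starts within $2R$ of $w^*$. Suppose that all its rounds are unsuccessful. By (10), each starts at a point with $\Psi\le\Psi(0)-\delta$, and hence at norm at least $\delta$.

By (11), fewer than $\Lambda^3$ intervals $[a,2a]$ cover $[\delta,4R]$. Claim B then allows fewer than $\kappa\Lambda^5$ rounds, a contradiction. So some round is successful, and the final iterate is $\epsilon$-optimal by Claim A. ∎

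### Proof of Theorem 2

Replace the multiplier $\|x_t\|$ in each step by $R$, and put $\omega=R$. Lemma 1(a), Lemma 1(c), and the bounds on scales and positions in Lemma 1(d) hold with the same proofs. These are the only parts of Lemma 1 used for Lemmas 4–6, Claim A and (10).

Suppose that all blocks are typical, which has probability at least $1-e^{-\ell}$. Each unsuccessful round lowers $\Psi$ by at least $32R/(\kappa\Lambda^2)$, while $\Psi(w_0)\le R$. So one of the $\kappa\Lambda^2$ rounds is successful, and Claim A applies. ∎

### Proof of Theorem 3

Let $x_j$ be the first coordinate of $w^{(j)}$, and put $x_0=3N+1$ and $\mu=1/(32N^2)$. Define

$$f(w)=\frac\mu2\|w\|^2+\frac12\sum_{j=1}^N(x_{j-1}-x_j-2)_+^2 .$$

This function is $\mu$-strongly convex, and its gradient is $(4+\mu)$-Lipschitz. Setting every $x_j=3N+1$ and all other coordinates to zero shows that $f^*\le N/4$. Hence $\|w^*\|^2\le2f^*/\mu\le16N^3$.

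If $\|w^{(N)}\|\le1$, then $\sum_j(x_{j-1}-x_j-2)\ge N$, and Cauchy–Schwarz gives $f(w)\ge N/2$. It therefore suffices to show that the last layer has norm at most 1 for all $k\le2^{N-1}$.

Let $S(k)=\sum_{i<k}\eta_i$ and $t_0=0$. For $j\ge1$, let $t_j$ be the first time at which some layer with index at least $j$ has norm greater than 1. These times are nondecreasing, and we may assume that $t_N$ is finite.

Let $j\ge2$ and $k<t_{j-1}$. All terms of the sum with index at least $j$ vanish at $w_k$, so each layer $i\ge j$ has gradient $\mu w_k^{(i)}$. By induction on $k$, both $w_k^{(i)}$ and $M_k^{(i)}$ are nonnegative multiples of $w_0^{(i)}$, and $w_{k+1}^{(i)}=(1-\eta_k)w_k^{(i)}$. Thus

$$\|w^{(i)}_{t_{j-1}}\|\le\tfrac12e^{-S(t_{j-1})}\qquad\text{for all }i\ge j .$$

This also holds for $j=1$.

Each later step multiplies the norm of a layer by at most $e^{\eta_k}$. Therefore $S(t_j)>2S(t_{j-1})+\ln2$, and

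$$t_N\ge S(t_N)>(2^N-1)\ln2\ge2^{N-1}.\qquad∎$$
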